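\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{xspace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\To}{T_{o}}
\newcommand{\Tuo}{T_{uo}}
\newcommand{\PT}{P_{T}}
\newcommand{\Fo}{\mathsf{F}}
\newcommand{\Le}{\mathsf{L}}
\newcommand{\Til}{\mathcal{T}}
\newcommand{\Yrun}{Y_{\mathrm{run}}}
\newcommand{\Ysup}{Y_{\mathrm{sup}}}
\newcommand{\Yrel}{Y_{\mathrm{relay}}}
\newcommand{\Ypl}{Y_{\mathrm{plain}}}
\newcommand{\PSPACE}{\textsc{PSpace}\xspace}
\newcommand{\EXPSPACE}{\textsc{ExpSpace}\xspace}
\newcommand{\TWOEXP}{\textsc{2-ExpSpace}\xspace}

\begin{document}

\title{Relabeling Observation Consistency for Groups of\\ Identical Agents: Complexity and Undecidability}
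\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relabeling observation consistency (ROC) is one of the conditions under which a scalable supervisor of a multi-agent discrete-event system is maximally permissive. Its verification is known to be \textsc{PSpace}-complete when the whole plant is given as one automaton. We consider plants given by a template and a number $n$ of agents that share no events. Verification is \textsc{PSpace}-complete for each fixed $n\ge2$ and \textsc{ExpSpace}-complete for $n$ in unary. Verifying all group sizes up to $n$ is \textsc{ExpSpace}-complete for $n$ in unary or binary, and verifying all group sizes is undecidable. These lower bounds hold for deterministic templates over a fixed alphabet. For nondeterministic templates over unrestricted alphabets, verifying a single size given in binary is \textsc{2-ExpSpace}-complete. We also show that every set of sizes that contains $1$ and is decidable in space polynomial in $n$ is the set of sizes at which some template satisfies ROC, and we give a class of templates for which two agents decide all sizes.
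\end{abstract}

\begin{IEEEkeywords}
Discrete-event systems, Multi-agent systems, Partial observation, Parameterized verification, Computational complexity
\end{IEEEkeywords}

\section{Introduction}
A multi-agent discrete-event system is built from groups of agents, and the agents of a group are copies of one template. The scalable supervisors of Liu \emph{et al.}~\cite{LCL19,LKL22} are computed at the template level, so that they remain usable when agents join or leave. The link between the two levels is a \emph{relabeling}, which forgets which agent executed an event.

Under partial observation, the maximal-permissiveness theorem of~\cite{LKL22} assumes \emph{relabeling observation consistency} (ROC). This condition concerns two partial records of an execution. One lists all events without naming the agents, and the other lists the observable events with the names. If each record is possible and the two agree, ROC demands an execution that produces both.

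Masopust~\cite{Mas26} proved that ROC verification is \PSPACE-complete for a plant given as a single automaton. He also showed that ROC can fail for agents that share no events, and that groups with disjoint alphabets and templates can be checked separately. Within a group, his procedure works on the product of the agents, which is exponentially large~\cite[Sec.~VI]{Mas26}, and his hard instances are not products of identical agents. These results therefore leave open how hard ROC is for a group, and whether it can be verified once for all group sizes, as a scalable supervisor would need.

\subsubsection*{Contributions}
We answer both questions for a group of $n$ agents without shared events (Theorem~\ref{thm:main} and Table~\ref{tab:main}). Whether ROC holds for all $n$ is undecidable. For one value of $n$, the problem is \PSPACE-complete if $n\ge2$ is fixed and \EXPSPACE-complete if $n$ is given in unary, so the exponential cost cannot be avoided. For all sizes up to $n$, it is \EXPSPACE-complete in unary and in binary. These lower bounds come from one construction (Lemma~\ref{lem:template}), which yields deterministic templates with six observable and eleven unobservable events.

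For nondeterministic templates whose alphabet is part of the input, a single size in binary is \TWOEXP-complete, and hence strictly harder than all sizes up to it. The reason is that ROC for $n-1$ agents allows us to ignore all names but one when checking $n$ agents (Proposition~\ref{prop:upper}).

Finally, we study the set of sizes at which ROC holds. It can be any set that contains $1$ and is decidable in space polynomial in $n$, and among infinite sets with bounded gaps there are no others (Theorem~\ref{thm:spectra}). Under a restriction on the observable behavior of the template, it suffices to check two agents (Proposition~\ref{prop:two}).

\subsubsection*{Related work}
The local companion of ROC is analyzed in~\cite{LOC26}. The hierarchical counterparts of ROC are undecidable for a single finite plant~\cite{MKMJ26}; here every single plant is decidable, and undecidability comes from the number of agents. For modular systems, opacity, weak detectability, and A-diagnosability are \EXPSPACE-complete, but drop to \PSPACE when all unobservable events are private~\cite{MY19}. ROC has no such drop, since all our events are private.

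Interleaving is a known source of hardness. Equivalence of regular expressions with interleaving is \EXPSPACE-complete~\cite{MS94}, and language equivalence of communication-free Petri nets is undecidable~\cite{Hir93}. Those problems compare two freely chosen systems, whereas ROC compares two descriptions of the same symmetric system. Our reductions use the classical method of guessing an error in an encoded computation~\cite{MS72}. Other borrowed techniques are credited where they appear.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$. A \emph{subword} of a word is obtained by deleting any of its letters. NFA and DFA stand for nondeterministic and deterministic finite automaton; transition functions may be partial. The classes \PSPACE, \EXPSPACE, and \TWOEXP correspond to polynomial, exponential, and doubly exponential space, and $\Pi^0_1$ consists of the complements of recursively enumerable sets.

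Let $T=\To\mathbin{\dot\cup}\Tuo$ be an alphabet of observable and unobservable events, and let $\PT$ erase $\Tuo$. A \emph{template} is an NFA $H$ over $T$ with all states final and a nonempty language $K$. We put $O=\PT(K)$. Both $K$ and $O$ are prefix-closed.

The group of $n$ agents has the alphabet $\Sigma_n=T\times[n]$, where $(e,i)$ is the event $e$ of agent $i$. For a word $z$, let $z|_i\in T^*$ list the events of $z$ that carry the index $i$. The plant is the shuffle
\[
  L_n=\{z\in\Sigma_n^* : z|_i\in K \text{ for all } i\in[n]\}.
\]
The relabeling $R$ removes the indices, and the observation $P$ erases the events of $\Tuo\times[n]$.

\begin{definition}[ROC~\cite{LKL22}]\label{def:roc}
The group of $n$ agents satisfies \emph{ROC} if, whenever $s\in L_n$ and $t\in R(L_n)$ satisfy $\PT(R(s))=\PT(t)$, some $s'\in L_n$ has $R(s')=t$ and $P(s')=P(s)$. The \emph{spectrum} $S(H)$ is the set of all $n\ge1$ for which this holds.
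\end{definition}

Since $R$ is injective for one agent, every spectrum contains~$1$.

\begin{problem}
Given $H$ and $n$, \emph{exact verification} asks whether $n\in S(H)$, and \emph{bounded verification} asks whether $[n]\subseteq S(H)$. Given $H$, \emph{parameterized verification} asks whether $S(H)$ contains every $n\ge1$.
\end{problem}

We encode computations by tilings; see~\cite{vEB97}. A \emph{tiling system} $\Til=(\Lambda,V,Z)$ consists of a finite set $\Lambda$ of tiles, a relation $V\subseteq\Lambda^2$, and a DFA $Z$ with $L(Z)\subseteq(\Lambda^+\#)^+$. The words of $L(Z)$ are \emph{patterns}, and $\#$ ends a \emph{row}. A \emph{tiling of width $m$} is a pattern whose rows have $m$ tiles each and in which every tile is $V$-related to the tile in the same column of the next row, if there is one.

\begin{lemma}\label{lem:tiling}
From a deterministic one-tape Turing machine $M$ and an input $x$, one can compute in polynomial time a tiling system that has a tiling of width $m$ if and only if $m\ge|x|$ and $M$ accepts $x$ without leaving a tape of $m$ cells. The machine may be allowed to recognize the two end cells.
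\end{lemma}
\begin{proof}
This is the standard construction. A tile records the contents of a cell before and after a step, including the state if the head is there. The relation $V$ equates the second component of a tile with the first component of the tile below it. The DFA checks that each row describes a step, that the first row starts from the initial configuration, and that the last row ends in an accepting one.
\end{proof}

\section{Compatible and Realized Schedules}
We use the encoding of pairs by words from~\cite[Sec.~IV]{Mas26}, which has a simple form for a group. A \emph{schedule} is a word $w$ over $\Tuo\cup(\To\times[n])$, so only its observable events name an agent. We extend $R$ to schedules by removing the indices.

A \emph{source} of $w$ is a word $z\in L_n$ with $R(z)=R(w)$; its indices need not agree with those of $w$. The schedule is \emph{compatible} if it has a source and $w|_i\in O$ for all $i$. It is \emph{realized} if each of its unobservable events can be given to an agent so that the result lies in $L_n$. Such a result is a \emph{realization}.

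\begin{lemma}\label{lem:schedule}
We have $n\in S(H)$ if and only if every compatible schedule for $n$ agents is realized.
\end{lemma}
\begin{proof}
The unobservable events of different agents can be inserted independently, and hence $P(L_n)$ consists of the words $x\in(\To\times[n])^*$ with $x|_i\in O$ for all $i$. Mapping a schedule $w$ to $R(w)$ and its observable subword is a bijection onto the pairs $(t,x)$ with $\PT(t)=R(x)$. Compatible schedules thus correspond to the pairs $(t,P(s))$ of Definition~\ref{def:roc}, and their realizations are the required words $s'$.
\end{proof}

\section{The Complexity of ROC for a Group}

\subsection{The Upper Bounds}
If a smaller group satisfies ROC, then its agents need not be told apart. They can be handled by the usual counting abstraction~\cite{GS92}.

\begin{proposition}\label{prop:upper}
Let $H$ have the state set $Q$, and let $k\in[n]$ be such that $k=n$ or $n-k\in S(H)$. Given $H$, $n$, and $k$, whether $n\in S(H)$ is decidable in space polynomial in
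\[
  |H|+n+|Q|^k(n-k+1)^{|Q|}.
\]
\end{proposition}
\begin{proof}
Let $W$ be the set of compatible schedules. Let $\varphi$ remove all indices except those on the observable events of agents $1,\dots,k$. We claim that $n\in S(H)$ if and only if $\varphi(W)\subseteq\varphi(L_n)$.

A realization of $w$ has the same image as $w$, which gives one direction. Conversely, let $w\in W$ and $z\in L_n$ satisfy $\varphi(w)=\varphi(z)$. If $k=n$, then $z$ realizes $w$. Otherwise, delete from $w$ the positions that $z$ gives to agents $1,\dots,k$. What remains is a schedule for the other $n-k$ agents. Their observations are as in $w$, and the rest of $z$ is a source, so this schedule is compatible and therefore realized. Restoring the deleted positions with their indices from $z$ gives a realization of $w$.

An NFA for $\varphi(L_n)$ stores the states of the first $k$ agents and, for each state of $H$, the number of other agents in it. It has at most $|Q|^k(n-k+1)^{|Q|}$ states. The language $\varphi(W)$ is accepted by the product of two NFAs with the same bound. The first is the NFA just described, modified to ignore the indices in its input; it checks that a source exists. The second is built in the same way from a $|Q|$-state NFA for $O$, with self-loops under $\Tuo$; it checks the observations. NFA inclusion is decidable in space polynomial in the size of the automata.
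\end{proof}

The case $k=n$ amounts to the procedure of~\cite{Mas26} applied to the product of the agents.

\subsection{Hardness for Deterministic Templates}
A \emph{counter automaton} $A$ with $d$ counters is an NFA with one initial state in which every transition carries at most one operation $\mathrm{inc}_j$ or $\mathrm{dec}_j$, with $j\in[d]$. Its alphabet $\Delta$ contains a distinguished letter $\tau$. A path is \emph{$N$-bounded} if, starting from zero, no counter becomes negative and the sum of the counters never exceeds $N$. We call $A$ \emph{$N$-universal} if every word with at most $N$ occurrences of $\tau$ labels an $N$-bounded accepting path.

The number $N$ limits both the automaton and its input. This lets the automaton detect factors shorter than $N$ as well as factors longer than $N$.

\begin{lemma}\label{lem:counter}
From a tiling system $\Til$ and $d\ge2$ in unary, one can compute in polynomial time a counter automaton that, for every $N\ge1$, is $N$-universal if and only if $\Til$ has no tiling of width $\binom{N+d-1}{N}$.
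\end{lemma}
\begin{proof}
An \emph{address} is a nonempty nondecreasing word over $[d]$. An address outside $d^+$ has the form $x=y\,i\,d^{\,l}$ with $i<d$, and its \emph{successor} is $x^+=y\,(i+1)^{l+1}$. Starting from $1^N$, successors list the $\binom{N+d-1}{N}$ addresses of length $N$ in lexicographic order, ending with $d^N$.

Let $\Delta=[d]\mathbin{\dot\cup}\Lambda\mathbin{\dot\cup}\{\#,\tau\}$. A word is \emph{well formed} if it arises from a pattern by inserting an address before each tile and appending a word of $\tau^*$, in such a way that the first address of each row is in $1^+$ and the last one, but no other, is in $d^+$. Well-formed words have a DFA of polynomial size. The automaton $A$ accepts all other words without using its counters. It also has the following four branches, each of which accepts once it has made its selection and read the whole word.
\begin{enumerate}
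\item Select an address. Increment counter $1$ on each of its letters and on the following tile.
\item Select an address. Increment counter $1$ on any subset of its letters that omits the first letter, and decrement it on every $\tau$.
\item Select consecutive addresses $x,x'$ of a row and a letter $j$ occurring in $x^+$. Increment counter $1$ for every $j$ in $x^+$ except the first, and decrement it for every $j$ in $x'$. The word $x^+$ is generated while reading $x$, by guessing and verifying the last position that does not carry $d$.
\item Select two tiles in consecutive rows that are not $V$-related. Execute $\mathrm{inc}_j$ for every letter $j$ of the first address and $\mathrm{dec}_j$ for every letter $j$ of the second.
\end{enumerate}

Suppose that a word with at most $N$ letters $\tau$ has no $N$-bounded accepting path. Then it is well formed. No address is shorter than $N$, by branch~1. No address is longer than $N$, since branch~2 could then make as many increments as there are letters $\tau$. If two addresses $x'\ne x^+$ have the same length, some letter occurs less often in $x'$ than in $x^+$; hence, by branch~3, each row lists all addresses of length $N$ in order. By branch~4, the pattern is a tiling of the stated width.

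Conversely, take such a tiling, insert the correct addresses, and append $\tau^N$. Branch~1 exceeds the bound $N$. Branches~2 and~3 make counter $1$ negative. Branch~4 must select two different addresses of length $N$, and so it also makes a counter negative.
\end{proof}

We now turn $N$-universality into ROC for $N+1$ agents. One agent, the leader, reads a description of the input word, and each of the other agents stores one counter unit. The main difficulty is to bound the number of letters $\tau$ by the size of the group. We use two kinds of leaders for this. The permissive kind must produce an unbroken chain of overlapping observable intervals. A schedule can replace it by the restrictive kind only by distributing the chain among the other agents, each of which has room for only one interval of a certain type.

\begin{lemma}\label{lem:template}
From a counter automaton $A$, one can compute in polynomial time a deterministic template $H$, over a fixed alphabet with $|\To|=6$ and $|\Tuo|=11$, such that for every $N\ge1$, we have $N+1\in S(H)$ if and only if $A$ is $N$-universal.
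\end{lemma}
\begin{proof}
Put $\Theta=\{+,-,0,1,\chi\}$ and
\begin{align*}
  \To&=\{\Fo,\Le,a,\bar a,b,\bar b\},\\
  \Tuo&=\Theta\cup\{\alpha,\beta,\flat,\sharp,\omega_0,\omega_1\}.
\end{align*}
The events $\Fo,\Le$ are \emph{declarations}, and $\alpha,\beta$ are \emph{probes}. We may assume that $A$ has at least one transition.

\emph{Counters.} The codes of $\mathrm{inc}_j$ and $\mathrm{dec}_j$ are ${+}0^j1$ and ${-}0^j1$. The \emph{output} of a transition is $\chi$ followed by the code of its operation, if any, and the output of a path is the concatenation of these words. Let $C\subseteq\Theta^*$ consist of the words that, after deleting every $\chi$, are prefixes of words in $\{{+}0^j1{-}0^j1 : j\in[d]\}^*$. We shall use the following fact.
\begin{itemize}
\item[($*$)] A path is $N$-bounded if and only if its output can be partitioned into $N$ subwords from $C$.
\end{itemize}
To see this, consider $N$ readers of $C$. Between two codes, each reader is either idle or holds the index $j$ of the code ${+}0^j1$ it read last. The letter $+$ must go to an idle reader, and $-$ to a holding one. That reader is then the only one able to read $0$ or $1$, so it reads the whole code, and a decrement must match the index it holds. The number of readers holding $j$ is therefore the value of counter $j$, and an operation can be read exactly when it keeps the path $N$-bounded.

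\emph{Scripts.} Concatenate the outputs of all transitions of $A$ in a fixed order, insert $\sharp$ after every letter, and call the result $B$. For a transition $t$, let $B_t$ be $B$ with the output of $t$ deleted and all letters $\sharp$ kept. Write $\Delta=\{x_1,\dots,x_r\}$. For $v=x_{i_1}\cdots x_{i_l}$, put
\[
  \sigma_0(v)=\flat^{i_1}B\cdots\flat^{i_l}B .
\]
The \emph{script} $\sigma(v)$ is obtained from $\sigma_0(v)$ by putting $\beta$ in front and inserting $\alpha\beta$ after every block $\flat^iB$ with $x_i=\tau$. The letters $\flat$ and $\sharp$ of a script determine $v$.

Let $\Ysup$ consist of the words obtained from some $\sigma_0(v)$ by inserting any number of letters of $\Theta\cup\{\alpha,\beta\}$. Let $\Yrun$ consist of the words obtained by inserting any number of probes into
\[
  \flat^{i_1}B_{t_1}\cdots\flat^{i_l}B_{t_l},
\]
where $t_1\cdots t_l$ is an accepting path of $A$ labeled $x_{i_1}\cdots x_{i_l}$; no condition is placed on its counters. Put
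\begin{align*}
  \Yrel&=\Yrun\cup\Ysup,\\
  \Ypl&=\Yrun\cup\bigl(\Ysup\setminus\sigma(\Delta^*)\bigr).
\end{align*}
All these languages have DFAs of polynomial size. For $\Ysup$, the DFA checks the sequence of letters $\flat,\sharp$ and checks that the required letter of $\Theta$ appears in the gap before each $\sharp$. For $\Yrun$, it stores a state of $A$, the current letter of $\Delta$, a position in $B$, and the omitted transition. Outputs are nonempty, so the first missing letter of a block identifies that transition.

\emph{The template.} Let $O$ be the prefix closure of
\[
  \Fo\bigl((a\bar a)^*\,\|\,b\bar b\bigr)\ \cup\ \{\Le\}\ \cup\ a\Le(b\bar aa\bar b)^*,
\]
where $\|$ is the shuffle. An agent declares at most once. According to the three terms, an agent that declares is a \emph{follower}, a \emph{plain leader}, or a \emph{relay leader}. It is \emph{$a$-open} at a position if it has so far executed more events $a$ than $\bar a$, and \emph{$b$-open} is defined in the same way. After its declaration, a relay leader is at every position $a$-open or $b$-open.

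The language $K$ consists of the words with projection in $O$ that obey the following rules.
\begin{itemize}
\item Before the declaration, unobservable events are unrestricted.
\item After $\Fo$, all unobservable events lie in $\Theta\cup\{\alpha,\beta\}$, and those in $\Theta$ form a word of $C$. The probe $\alpha$ occurs only while the agent is $a$-open, and $\beta$ only while it is $b$-open.
\item If both $\omega_0$ and $\omega_1$ occur after $\Le$, then the unobservable events between $\Le$ and the first such occurrence form the agent's \emph{view}. The view must lie in $\Ypl$ for a plain leader and in $\Yrel$ for a relay leader.
\end{itemize}
The language $K$ is prefix-closed and contains $O$, so $\PT(K)=O$. A DFA for $K$ runs a DFA for $O$ together with a DFA for $C$ or for the relevant set of views. This is the template $H$.

Along any word of $O$, the number of events $a$ exceeds the number of events $\bar a$ by $0$ or $1$, and likewise for $b$. Summing over the agents gives:
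\begin{itemize}
\item[($**$)] At any position, a compatible schedule has an $a$-open agent if and only if its source has one. The same holds for $b$.
\end{itemize}

\emph{If $A$ is not $N$-universal, ROC fails.} Let $v$ have $m\le N$ letters $\tau$ and no $N$-bounded accepting path. Define $z$ as follows. Agents $1,\dots,N$ execute $\Fo$. Agent $N+1$ then executes $a\Le$, the word $\sigma(v)$ with every $\alpha$ replaced by $b\bar a\,\alpha\,a\bar b$, and finally $\omega_0\omega_1$. It is a relay leader with the view $\sigma(v)\in\Yrel$, and hence $z\in L_{N+1}$.

Let $w$ be the schedule with $R(w)=R(z)$ that keeps the declarations, gives all events $a,\bar a$ to agent $1$, and gives the $j$th $b$ and the $j$th $\bar b$ to agent $j$. It is compatible because $m\le N$, and its leader is plain.

Suppose that $w$ is realized. All declarations precede all unobservable events. No agent is $a$-open at an $\alpha$, and none is $b$-open at a $\beta$. The followers therefore receive only letters of $\Theta$. The leader receives both $\omega_0$ and $\omega_1$, and its view $y\in\Ypl$ is $\sigma(v)$ without the letters given to the followers. If $y\in\Ysup$, then $y$ has $\sigma_0(v)$ as a subword, so $y=\sigma(v)$. Hence $y\notin\Ysup\setminus\sigma(\Delta^*)$, and so $y\in\Yrun$. The corresponding accepting path is labeled $v$. Since the letters $\sharp$ mark the positions of $B$, its output consists exactly of the letters given to the followers. By ($*$) it is $N$-bounded, a contradiction.

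\emph{If $A$ is $N$-universal, ROC holds.} Let $w$ be a compatible schedule for $N+1$ agents with a source $z$. As $O\subseteq K$, an agent that receives no unobservable event needs no attention. If some agent never declares in $w$, give it all unobservable events. If $w$ has at least two leaders, give every $\omega_0$ to one and all other unobservable events to another.

We may thus assume that $w$ has $N+1$ declarations and at most one leader. Every agent then declares in $z$ as well. By permuting the agents of $z$, we may assume that each agent declares at the same position in $z$ and in $w$. An unobservable event that an agent executes in $z$ before declaring can be left with that agent, where it is unrestricted. We delete these events from $z$ and $w$.

Suppose first that there is no leader, or that the leader is plain in both $z$ and $w$. Distribute the unobservable events as in $z$, except that a probe executed by a follower goes to an agent that is suitably open in $w$. Such an agent exists by ($**$), and it is a declared follower. This realizes $w$.

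Suppose now that the leader is a relay leader in $z$ or in $w$. If $\omega_0$ or $\omega_1$ does not occur, give all unobservable events to the leader. Otherwise the leader executes both in $z$, and its view $y$ in $z$ lies in $\Yrun\cup\Ysup$. If $y\in\Yrun$, distribute the unobservable events as in $z$, but give all probes to the leader. The view stays in $\Yrun$, so $w$ is realized.

Let $y\in\Ysup$, and let $y'$ be the view that the leader has if it receives all unobservable events. The followers of $z$ contribute only letters of $\Theta\cup\{\alpha,\beta\}$, and hence $y'\in\Ysup$. Giving everything to the leader therefore succeeds, except possibly when $y'$ is a script $\sigma(v)$ and the leader is plain in $w$. In that remaining case, it is a relay leader in $z$.

Assume that, at some probe of $\sigma(v)$, a follower of $w$ is still undeclared or is open in the way the probe requires. Give it that probe, and give all other unobservable events to the leader. The view is a script with one probe missing, which lies in $\Ysup\setminus\sigma(\Delta^*)$, so $w$ is realized.

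Assume finally that there is no such probe. Then all followers declare before the initial $\beta$ of $\sigma(v)$. The relay leader of $z$ is open at every probe, so by ($**$) some follower of $w$ is $a$-open or $b$-open there. Consequently, some follower is $b$-open at each $\alpha$, whereas none is $b$-open at any $\beta$. The probes of $\sigma(v)$ form the word $\beta(\alpha\beta)^m$, where $m$ is the number of letters $\tau$ in $v$. Each $\alpha$ is thus separated from the preceding $\beta$ by an event $b$ of a follower. A follower executes $b$ at most once, and hence $m\le N$.

By $N$-universality, $v$ labels an $N$-bounded accepting path $t_1\cdots t_l$. Take the output of $t_j$ from the $j$th block of $\sigma(v)$, for every $j$, and distribute these letters among the followers by ($*$). Give all other unobservable events to the leader. Its view lies in $\Yrun$, and $w$ is realized.
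\end{proof}

\subsection{Hardness for a Size Given in Binary}
In Lemma~\ref{lem:template}, the counters depend only on how many followers are in each state. To gain another exponential, we use their names: each follower stores one bit of an address, and the schedule shows it the corresponding bit of the current address. Two stored addresses suffice to check a tiling, much as in the universality problem for register automata~\cite{NSV04}.

The schedule may also declare no leader at all. To handle this, every follower is allowed to break the rules once. With $2^k$ followers these exceptions cover the whole schedule, but with $2^k-1$ followers they need not.

\begin{lemma}\label{lem:binary}
From a tiling system $\Til$ and $k\ge1$ in unary, one can compute in polynomial time a nondeterministic template $H$ such that, for $n=2^k$, we have $n\in S(H)$ if and only if $\Til$ has no tiling of width $2^n$.
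\end{lemma}
\begin{proof}
Put $N=n-1$. A word over $[k]$ is \emph{ruled} if any two occurrences of the same number are separated by a larger number. A ruled word contains $k$ at most once, so by induction its length is at most $N$. The words that are not ruled have an NFA with $k+2$ states. The Zimin word $\rho_k=r_1\cdots r_N$, defined by $\rho_1=1$ and $\rho_{j+1}=\rho_j\,(j{+}1)\,\rho_j$, is ruled. By downward induction on $j$, it is the only word that passes the following test for every $j\in[k]$: its letters that are at least $j$ alternate between $j$ and larger numbers, beginning and ending with $j$.

The observable events are $\Fo$, $\Le$, $\#$, $\$$, the tiles, the events $g_1,\dots,g_k$, the \emph{markers} $e_1,\dots,e_k$, and the \emph{displays} $\langle c,x\rangle$ for $c,x\in\{0,1\}$. The unobservable events are the \emph{probes} $p_\bot,p_0,p_1$ and the events $u_0,u_1,\omega_0,\omega_1$.

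\emph{Scripts.} The \emph{script} of a pattern is obtained by putting $p_\bot$ in front and replacing the $j$th tile $\lambda$ of the whole pattern by the \emph{cell}
\[
  \lambda\,p_c\;g_{r_1}u_c\;g_{r_2}u_c\cdots g_{r_N}u_c,
  \qquad c=j\bmod 2 .
\]
We call $c$ the \emph{color} of the cell, and the place of the $i$th $u_c$ its $i$th \emph{slot}. A \emph{thinned script} is a script with any number of events $u_0,u_1$ deleted. A cell is \emph{full} if it has lost none of them and \emph{empty} if it has lost all. A thinned script has a \emph{defect} if one of the following holds.
\begin{enumerate}
\item[D1] For some $c\in\{0,1\}$, some row has no full cell of color $c$.
\item[D2] Some row has two empty cells of the same color.
\item[D3] Some row has an empty cell of color $c$ immediately followed by an empty cell, and the next row has empty cells of colors $c$ and $1-c$ such that the latter does not immediately follow the former.
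\item[D4] Two empty cells of the same color in consecutive rows carry tiles that are not $V$-related.
\end{enumerate}
Let $Y$ consist of the words that are not thinned scripts and the thinned scripts with a defect. Thinned scripts form the intersection of $k+1$ languages with DFAs of polynomial size. One checks everything except the number and the indices of the events $g_j$, and the others apply the $k$ tests above to every cell. Each defect can be guessed and checked with polynomially many states. Hence $Y$ has an NFA of polynomial size.

\emph{The template.} The first observable event of an agent is its \emph{declaration}, and nothing is restricted before it. The agent is a \emph{leader} if the declaration is $\Le$, and a \emph{follower} otherwise. The events after the declaration are cut by the agent's markers into \emph{epochs}.

A leader obeys one rule. If an epoch has the form $y\,\$\,y'$, where $y$ contains no $\$$ and $y'$ contains both $\omega_0$ and $\omega_1$, then $y\in Y$.

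A follower whose latest display in the current epoch is $\langle c,x\rangle$ has \emph{color} $c$ and \emph{shows} $x$. Before the first display of an epoch, its color is $\bot$. An epoch is \emph{lawful} if there are bits $b_0,b_1$ such that each of its unobservable events is of one of two kinds:
\begin{itemize}
\item an event $p_c$ or $u_c$ executed while the color is not $c$;
\item a \emph{charged} event, that is, a $u_c$ executed while the follower has color $c$ and shows $b_c$; at most one charged event is allowed per display event.
\end{itemize}
An epoch is \emph{exempt} if the indices of the markers preceding it do not form a ruled word. The rule for a follower is that at most one of its nonexempt epochs is unlawful.

These rules define a prefix-closed language $K$. It has an NFA $H$ of polynomial size with all states final. For a leader, the NFA guesses in each epoch whether to check $y\in Y$ or to avoid one of $\omega_0,\omega_1$ after the first $\$$. For a follower, it guesses the two bits in each epoch, remembers whether the unlawful epoch has been used, and moves to an unrestricted state upon detecting that the markers are not ruled.

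We have $\To^*\cup\Tuo^*\subseteq K$ and $n\ge2$. Every schedule is therefore compatible, since one agent of a source can execute all observable events and another all unobservable ones.

\emph{If there is a tiling, ROC fails.} Choose vectors $x^{(j)}\in\{0,1\}^N$ such that $j\mapsto(j\bmod2,x^{(j)})$ is a bijection from $[2^n]$ onto $D=\{0,1\}\times\{0,1\}^N$. The width is even, so the cells in column $j$ have color $j\bmod 2$. A \emph{round} consists of the script of the tiling followed by $\$\,\omega_0\omega_1$, with the observable events given to agent $n$. In addition, just before each cell in column $j$, every agent $i\le N$ executes $\langle j\bmod2,x^{(j)}_i\rangle$.

Consider the schedule in which agents $1,\dots,N$ execute $\Fo$, agent $n$ executes $\Le$, and $n$ rounds follow. Between rounds $l$ and $l+1$, every agent executes $e_{r_l}$. Suppose that this schedule is realized. No epoch is exempt and there are only $n-1$ followers, so in some round all followers are lawful. Collect their bits for that round into vectors $\mathbf b_0,\mathbf b_1\in\{0,1\}^N$.

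In this round, no follower can take a probe, $\omega_0$, or $\omega_1$. The leader's word before $\$$ is therefore a thinned script in $Y$, so it has a defect. In a cell of color $c$ in column $j$, follower $i$ takes at most one event, and takes one only if $x^{(j)}_i=(\mathbf b_c)_i$. The cell is thus full if $x^{(j)}$ is the bitwise complement of $\mathbf b_c$, which excludes D1. It can be empty only if $x^{(j)}=\mathbf b_c$, so all empty cells of one color lie in one column. This excludes D2, D3, and D4, a contradiction.

\emph{If there is no tiling, ROC holds.} Let $w$ be a schedule. If an agent never declares, give it all unobservable events. If there are at least two leaders, give every $\omega_0$ to one and all other unobservable events to another.

Suppose that all $n$ agents are followers. We use a variant of the moving-knife procedure~\cite{DS61}. Let $m_i(l)$ be the position of the $l$th marker of agent $i$ after its declaration, or $\infty$ if there is none. For $l=1,\dots,n$, let $i_l$ maximize $m_i(l)$ among the agents not yet chosen, and put $\theta_l=m_{i_l}(l)$. Then $m_{i_l}(l-1)\le\theta_{l-1}$ for $l\ge2$. Give the unobservable event at position $q$ to $i_l$, where $l$ is least with $q<\theta_l$. It falls in the $l$th epoch of that agent or, if $l=1$, possibly before its declaration. If there is no such $l$, give it to $i_n$. It then follows $n$ markers of that agent and lies in an exempt epoch. Each agent has at most one unlawful nonexempt epoch, so $w$ is realized.

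It remains to treat one leader and $N$ followers, numbered $1,\dots,N$. We first give all unobservable events to the leader. For each of its epochs that contains $\$$, let $y$ be the part before the first $\$$. We pass some events of $y$ to the followers so that the rest lies in $Y$.

If $y$ is not a thinned script, we pass nothing. If $y$ is a thinned script and, at one of its probes $p_c$, some follower is undeclared or has a color other than $c$, we pass that probe to it. The rest is no longer a thinned script. Otherwise we call the epoch \emph{tight}: at each probe $p_c$ of $y$, all followers have declared and have color $c$.

In a tight epoch, assign to each cell of color $c$ a \emph{datum} $(c,x)\in D$ as follows. If the $i$th slot contains its event and follower $i$ has color $c$ at that position, let $x_i$ be the bit it shows there. Otherwise let $x_i=0$. Given $\mathbf b_0,\mathbf b_1\in\{0,1\}^N$, we pass the event in the $i$th slot, if present, to follower $i$ whenever $x_i=(\mathbf b_c)_i$. Afterwards the cell is empty if $x=\mathbf b_c$, and it is not full unless $x$ is the complement of $\mathbf b_c$. The two vectors can be chosen to create a defect:
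\begin{itemize}
\item If a row lacks a datum $(c,x)$, let $\mathbf b_c$ be the complement of $x$. This gives D1.
\item If a row contains a datum $(c,x)$ twice, let $\mathbf b_c=x$. This gives D2.
\item Otherwise every row is a permutation of $D$. If two consecutive rows are different permutations, some pair of consecutive data of the first is not consecutive, in that order, in the second. The two data have different colors, and taking their vectors as $\mathbf b_0,\mathbf b_1$ gives D3.
\item Otherwise all rows list $D$ in the same order and have length $2^n$. The pattern is not a tiling, so $V$ is violated in some column. Taking $\mathbf b_c=x$ for the datum $(c,x)$ of that column gives D4.
\end{itemize}
The leader now obeys its rule.

We check that every epoch of follower $i$ is lawful. Only the events $u_c$ that it receives while its color is $c$ need attention. If two of them come from different epochs of the leader, then the probe $p_\bot$ of the later tight epoch lies between them. The follower has color $\bot$ there, so it has executed a marker in between. Hence, within one epoch of the follower, all these events come from the same tight epoch, and the bits $(\mathbf b_0)_i,(\mathbf b_1)_i$ of that epoch serve for all of them. Two such events under the same display event would come from different cells of the same color $c$. A probe $p_{1-c}$ lies between those cells, and the follower has color $1-c$ there, which is impossible. Thus $w$ is realized.
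\end{proof}

\subsection{The Classification}

\begin{theorem}\label{thm:main}
For groups of identical agents without shared events, the following hold.
\begin{enumerate}
\item For each fixed $n\ge2$, exact verification is \PSPACE-complete.
\item For $n$ in unary, exact verification is \EXPSPACE-complete.
\item For $n$ in unary or in binary, bounded verification is \EXPSPACE-complete.
\item Parameterized verification is $\Pi^0_1$-complete, and hence undecidable.
\item For $n$ in binary and nondeterministic templates whose alphabet is part of the input, exact verification is \TWOEXP-complete.
\end{enumerate}
The upper bounds hold for all templates. The lower bounds in parts 1--4 hold for deterministic templates with six observable and eleven unobservable events.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:upper} with $k=n$ gives the upper bounds in parts 1, 2, and 5, and it shows that parameterized verification is in $\Pi^0_1$. For part~3, test the sizes $2,\dots,n$ in order and stop at the first failure. Each test may use $k=1$. The space is polynomial in $|H|+|Q|\,n^{|Q|}$, which is exponential in the input length even for $n$ in binary.

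For the lower bounds, let $M$ be a deterministic machine with a one-way infinite tape, let $x$ be an input, and let $\Til$ be given by Lemma~\ref{lem:tiling}. If $M$ does not accept $x$, there is no tiling. If it accepts in space $f\ge|x|$, there is a tiling of every width at least $f$. Let $H$ be obtained from $\Til$ and $d$ by Lemmas~\ref{lem:counter} and~\ref{lem:template}. Then, for all $N\ge1$,
\begin{equation}\label{eq:key}
  N+1\notin S(H)\iff \Til\text{ has a tiling of width }\tbinom{N+d-1}{N}.
\end{equation}

For part~1, let $M$ have a polynomial space bound $f$, and take $d=f+1$ and $N=n-1$. The width is at least $d$, so $n\in S(H)$ if and only if $M$ does not accept $x$.

For parts~2 and~3, let $f=2^k$ with $k$ polynomial in $|x|$, and take $d=n=k+1$. For $N=k$, the width is $\binom{2k}{k}\ge2^k$. If $M$ accepts, then $n\notin S(H)$; otherwise $S(H)$ contains every size.

For part~4, let $M$ be arbitrary and take $d=2$. The width is $N+1$, so $S(H)$ contains every size if and only if $M$ does not accept $x$.

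For part~5, let $f=2^{2^k}$ with $k$ polynomial in $|x|$, and apply Lemma~\ref{lem:binary}. The number $n=2^k$ has $k+1$ bits. The three space classes are closed under complement, which completes the proof.
\end{proof}

\begin{table}
\caption{ROC for a template and $n$ agents. Each problem is complete for the class shown. The marked lower bound uses nondeterministic templates over growing alphabets.}
\label{tab:main}
\centering
\begin{tabular}{lll}
\toprule
Sizes to verify & $n$ in unary & $n$ in binary\\
\midrule
One fixed size $\ge2$ & \multicolumn{2}{c}{\PSPACE}\\
Exactly $n$ & \EXPSPACE & \textsc{2-ExpSpace}$^\dagger$\\
At most $n$ & \EXPSPACE & \EXPSPACE\\
All sizes & \multicolumn{2}{c}{$\Pi^0_1$}\\
\bottomrule
\end{tabular}
\end{table}

By the space hierarchy theorem, part~2 rules out polynomial-space verification from the template without any unproved assumption. For the same reason, the problem in part~5 is strictly harder than the one in part~3.

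\section{Spectra and Cutoffs}
A \emph{cutoff} for $H$ is a number $n$ such that $[n]\subseteq S(H)$ implies ROC for all sizes. By Theorem~\ref{thm:main}(4), no algorithm computes a cutoff for every template. The dependence of ROC on the size can in fact be very irregular.

\begin{theorem}\label{thm:spectra}
Let $S$ be a set of positive integers with $1\in S$.
\begin{enumerate}
\item If $n\in S$ is decidable in space polynomial in $n$, then $S$ is the spectrum of a deterministic template with six observable and eleven unobservable events.
\item If $S$ is an infinite spectrum and the differences between its consecutive elements are bounded, then $n\in S$ is decidable in space polynomial in $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let the space bound be $O(n^c)$ for an integer $c\ge1$, and put $d=c+1$. The function $m(N)=\binom{N+c}{N}$ is strictly increasing and at least $N^c/c!$. With a sufficiently large tape alphabet, a deterministic machine started on $m(N)$ blank cells with recognizable ends can therefore recover $N$ and accept if and only if $N+1\notin S$. Apply Lemma~\ref{lem:tiling} to this machine, and then Lemmas~\ref{lem:counter} and~\ref{lem:template}. As in~\eqref{eq:key}, the resulting template has the spectrum $S$.

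2) Decide the sizes $2,\dots,n$ in order, remembering the largest element of $S$ found so far. Each step uses Proposition~\ref{prop:upper} with $k$ equal to the distance from that element. Both $k$ and the template are bounded independently of $n$.
\end{proof}

For example, there is a deterministic template for which a group of $n\ge2$ agents satisfies ROC exactly when $n$ is prime. Thus ROC can be lost both by adding an agent and by removing one.

Such behavior is excluded if agents that can execute the same observable event can also exchange their observable futures.

\begin{proposition}\label{prop:two}
Suppose that, whenever $xe,x'e\in O$ with $e\in\To$, the words $x$ and $x'$ have the same continuations in $O$. Then $2$ is a cutoff for $H$. On templates with this property, parameterized verification is in \PSPACE.
\end{proposition}
\begin{proof}
Let $2\in S(H)$, and let $w$ be a compatible schedule for $n$ agents. Choose a source $z$ whose indices agree with those of $w$ on the longest possible initial sequence of observable events. Suppose that they first disagree at an event $e$, given to agent $i$ in $z$ and to agent $j$ in $w$. Let $x$ and $x'$ be the observations of these two agents before that position. Then $xe,x'e\in O$, so $x$ and $x'$ have the same continuations.

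Take the subword of $z$ executed by agents $i$ and $j$. Remove the indices of its unobservable events, and exchange $i$ and $j$ on its observable events from $e$ onward. The result is a compatible schedule for two agents, so it has a realization. Substituting this realization into $z$ gives a source that agrees with $w$ for longer, a contradiction. Hence $z$ realizes $w$. The space bound follows from Proposition~\ref{prop:upper}.
\end{proof}

The hypothesis holds, for instance, if $O$ has a DFA in which every event labels at most one transition.

\section{Conclusion}
When a group is described by its template, ROC verification is exponentially harder than for an explicit plant, already for $n$ in unary. It is undecidable when required of every group size. Both statements hold for deterministic agents that share no events, so any method that decides ROC for all sizes must restrict the template, as Proposition~\ref{prop:two} does. Given a bound on the size, checking the sizes in increasing order takes space polynomial in that bound for each fixed template.

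Two questions remain open. For deterministic templates and $n$ in binary, we have shown only that exact verification is \EXPSPACE-hard and in \TWOEXP. We also do not know the smallest template alphabet for which parameterized verification is undecidable.

\begin{thebibliography}{99}
\bibitem{LCL19} Y.~Liu, K.~Cai, and Z.~Li, ``On scalable supervisory control of multi-agent discrete-event systems,'' \emph{Automatica}, vol.~108, 108460, 2019.
\bibitem{LKL22} Y.~Liu, J.~Komenda, and Z.~Li, ``Supervisory control of multi-agent discrete-event systems with partial observation,'' \emph{IEEE Control Syst. Lett.}, vol.~6, pp.~1867--1872, 2022.
\bibitem{Mas26} T.~Masopust, ``Deciding relabeling observation consistency in multi-agent discrete-event systems,'' arXiv:2608.18866, 2026.
\bibitem{LOC26} T.~Masopust, ``Complexity of local observation consistency in discrete-event systems,'' arXiv:2608.10111, 2026.
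\bibitem{MKMJ26} S.~Miao, J.~Komenda, T.~Masopust, and Y.~Ji, ``Supervisory control under partial observation: Where observation consistency becomes decidable,'' arXiv:2609.27899, 2026.
\bibitem{MY19} T.~Masopust and X.~Yin, ``Complexity of detectability, opacity and A-diagnosability for modular discrete event systems,'' \emph{Automatica}, vol.~101, pp.~290--295, 2019.
\bibitem{MS94} A.~J. Mayer and L.~J. Stockmeyer, ``The complexity of word problems---this time with interleaving,'' \emph{Inf. Comput.}, vol.~115, pp.~293--311, 1994.
\bibitem{Hir93} Y.~Hirshfeld, ``Petri nets and the equivalence problem,'' in \emph{Computer Science Logic (CSL 1993)}, LNCS 832, 1994, pp.~165--174.
\bibitem{MS72} A.~R. Meyer and L.~J. Stockmeyer, ``The equivalence problem for regular expressions with squaring requires exponential space,'' in \emph{Proc. 13th Symp. Switching and Automata Theory}, 1972, pp.~125--129.
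\bibitem{vEB97} P.~van Emde Boas, ``The convenience of tilings,'' in \emph{Complexity, Logic, and Recursion Theory}. Marcel Dekker, 1997, pp.~331--363.
\bibitem{GS92} S.~M. German and A.~P. Sistla, ``Reasoning about systems with many processes,'' \emph{J. ACM}, vol.~39, pp.~675--735, 1992.
\bibitem{NSV04} F.~Neven, T.~Schwentick, and V.~Vianu, ``Finite state machines for strings over infinite alphabets,'' \emph{ACM Trans. Comput. Log.}, vol.~5, pp.~403--435, 2004.
\bibitem{DS61} L.~E. Dubins and E.~H. Spanier, ``How to cut a cake fairly,'' \emph{Amer. Math. Monthly}, vol.~68, pp.~1--17, 1961.
\end{thebibliography}

\end{document}
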